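# Value Gap versus Constraint Violation: Near-Minimax Sample Complexity of Many-Agent Markov Potential Games with a Shared Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a Markov potential game (MPG) with a shared constraint is judged by its value gap $\epsilon$ and its constraint violation $\nu$. We study how many generative-model samples are needed to achieve both when $\nu\le\epsilon$. Consider $N$ agents, $S$ states, $A$ actions per agent, effective horizon $H$ and Slater margin $u\ge 0$. We show that the answer is

$$\frac{SAH^4}{\epsilon\,w^2},\qquad w=\max\{\nu,\ \epsilon u/H\}>0,$$

up to logarithms and factors polynomial in $N$. The lower bound requires $N\gtrsim\log(H^2/w)$, $A\ge16N$, $H\ge5$, $u\le H/24$ and $\epsilon\lesssim H/N^9$. The upper bound requires $\epsilon\le1$. For exact feasibility the rate is $SAH^6/(\epsilon^3u^2)$. In the hard games, an optimal policy for the unconstrained problem is known in advance, so all of the difficulty comes from the single constraint.

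## Introduction

In many problems of multi-agent reinforcement learning, the agents draw on one budget or obey one safety limit. MPGs with a shared constraint are a tractable model of this situation. Feng, Dorothy, and Fu (2025) studied them under a Slater condition, which lets any single agent restore feasibility with margin $u$. They stated an $\widetilde{\mathcal O}(\epsilon^{-5})$ sample bound for a primal-dual method, compared it with a lower bound of order $\epsilon^{-2}$, and asked whether the gap can be narrowed.

Their guarantee has two parts, a value gap and a constraint violation, and the violation scales with $u$. A full answer should therefore say what each part costs. For one agent, exact feasibility requires knowing the expected cost to precision $\epsilon u/H$ (Vaswani, Yang, and Szepesvári 2022). With many agents, coordinate ascent pays for this precision at each of about $H/\epsilon$ improvement steps (Alatur et al. 2024).

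A primal-dual method suggests a possible saving. One might search for an equilibrium using coarse estimates, and measure the cost precisely only to tune a scalar multiplier. We show that no such saving is possible in the worst case. Our contributions are as follows.

First, we prove a lower bound of order $SAH^4/(N^{26}\epsilon w^2)$ for every learner. It holds once there are logarithmically many agents, $\epsilon/H$ is small relative to $N^{-9}$, and the other conditions of Theorem 1 are met. Thus the number of improvement steps and the price of measuring the constraint multiply. The bound also applies to randomly selected output policies whose errors are controlled only in expectation.

Second, we show that the constraint alone can cause this cost. Our hard games have identical, known rewards, and without the constraint they are solved with no samples. The main obstacle is that a shared constraint creates many equilibria, because each agent may attach its own multiplier to it. Our construction handles all choices of these multipliers at once.

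Third, for $\nu\le\epsilon\le1$ we prove an upper bound of $\widetilde{\mathcal O}(N^2SAH^4/(\epsilon w^2))$ with a stationary product policy as output. Where both bounds apply, the Slater margin improves the rate only when $\nu<\epsilon u/H$.

## Related Work

**Constrained MDPs and constrained MPGs.** For discounted constrained MDPs, Vaswani, Yang, and Szepesvári (2022) established the rate $SAH^5/(\epsilon^2u^2)$ for $\nu=0$ and the rate $SAH^3/\epsilon^2$ for $\nu=\epsilon$. Liu, Li, and Yang (2026) treated the online setting. To our knowledge, these single-agent results were the best lower bounds involving the Slater margin for our problem. Song, Mei, and Bai (2022) obtained $\widetilde{\mathcal O}(\epsilon^{-3})$ for unconstrained MPGs by coordinate ascent. Alatur et al. (2024) extended that method to episodic constrained MPGs, with dependence $H^8/(\epsilon^3u^2)$ under a generative model. Jordan, Barakat, and He (2024) gave an independent learning algorithm.

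**Lower bounds for local search.** Hiding a long improving path goes back to Aldous (1983). Hubáček and Yogev (2017) and Babichenko and Rubinstein (2020) removed spurious stationary points by surrounding the path with a backward flow. The latter work also used dominating directions, an extra dimension and replicated players to handle mixed equilibria of unconstrained potential games under exact queries. Our function $F$ below adapts these ideas.

Making each link of a chain statistically expensive follows Arjevani et al. (2023). Paczolay et al. (2026) used that approach for black-box policy-gradient feedback, a model that does not cover learners who observe transitions. Our self-loop states come from Azar, Munos, and Kappen (2013). The new ingredient is a mechanism that makes the agents follow a path hidden in the constraint, whichever of them takes responsibility for feasibility (Lemma 2).

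## Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors.

**MPGs with a shared constraint.** There are $N$ agents, $S$ states and at most $A$ actions per agent. The discount factor is $\gamma$, and $H=1/(1-\gamma)$. The rewards $r_i$ and the shared cost $c$ take values in $[0,1]$. Policies are stationary product policies. The expected discounted sum of $f$ from the initial distribution is $V_f(\pi)$. A potential $\phi$ changes by the same amount as $V_{r_i}$ whenever agent $i$ deviates alone. A policy is permissible if $V_c(\pi)\le\alpha$.

**Assumption 1** (Slater condition). For every $i$ and $\pi_{-i}$, some $\pi_i$ satisfies $V_c(\pi_i,\pi_{-i})\le\alpha-u$.

For $u>0$ this is the assumption of Feng, Dorothy, and Fu (2025). We also allow $u=0$.

**Learning objective.** The learner knows everything, including $u$, except the transition kernel. One sample is a next state drawn for a state and joint action of its choice. The value gap of agent $i$ is

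$$D_i(\pi)=\max\{V_{r_i}(\pi_i',\pi_{-i}):V_c(\pi_i',\pi_{-i})\le\alpha\}-V_{r_i}(\pi).$$

A learner is **$(\epsilon,\nu)$-accurate** if, on every such game satisfying Assumption 1, its output $\pi$ meets at least one of the following conditions.

- With probability at least $1/2$, $\max_iD_i(\pi)\le\epsilon$ and $V_c(\pi)\le\alpha+\nu$.
- $\max_i\mathbb E[D_i(\pi)]\le\epsilon$ and $\mathbb E[(V_c(\pi)-\alpha)_+]\le\nu$.

**Single-agent duality.** With $\pi_{-i}$ fixed, agent $i$ solves a linear program over occupancy measures (Altman 1999). If that program has margin $u'>0$, there is a $\lambda_i\in[0,H/u']$ such that

$$\max_{\pi_i'}V_{r_i-\lambda_ic}(\pi_i',\pi_{-i})-V_{r_i-\lambda_ic}(\pi)=D_i(\pi)+\lambda_i(V_c(\pi)-\alpha).\tag{1}$$

We use no duality for the joint problem.

## Theoretical Guarantees

Throughout, $\gamma\ge4/5$, $0\le\nu\le\epsilon$ and $w=\max\{\nu,\epsilon u/H\}>0$.

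**Theorem 1** (Lower bound). There are absolute constants $c_0,C_0>0$ with the following property. Let $N$ be a multiple of $8$, and suppose

$$N\ge C_0\log(H^2/w),\quad S\ge2,\quad A\ge16N,\quad u\le H/24,\quad \epsilon\le c_0H/N^9.$$

Then every $(\epsilon,\nu)$-accurate learner uses, on some game, an expected number of samples at least

$$c_0\,\frac{SAH^4}{N^{26}\,\epsilon\,w^2}.$$

This holds on a family of identical-interest games that differ only in their transitions, and in which one fixed policy attains the largest possible reward value $H$.

**Theorem 2** (Upper bound). Let Assumption 1 hold with $u\le H$, and let $\epsilon\le1$. For any $\delta\in(0,1)$, there is a learner that uses

$$\widetilde{\mathcal O}\left(\frac{N^2SAH^4}{\epsilon\,w^2}\right)$$

samples and, with probability at least $1-\delta$, returns $\pi$ with $\max_iD_i(\pi)\le\epsilon$ and $V_c(\pi)\le\alpha+\nu$.

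When both theorems apply and $N$ is of order $\log(H^2/w)$, they agree up to logarithmic factors:

| Allowed violation | Sample complexity |
|---|---|
| $0\le\nu\le\epsilon u/H$ | $SAH^6/(\epsilon^3u^2)$ |
| $\epsilon u/H\le\nu\le\epsilon$ | $SAH^4/(\epsilon\nu^2)$ |

We have not optimized the powers of $N$. Theorem 2 concerns samples only, not running time.

**Compare with Feng, Dorothy, and Fu (2025).** Their guarantee is in expectation, and its violation term is $\mathcal O(\epsilon u/H)$, so it belongs to the first row. Among bounds polynomial in $N$ and $A$, the exponent $5$ can be lowered to $3$ and no further, and the factor $u^{-2}$ multiplies $\epsilon^{-3}$. This holds for every primal oracle, dual update and output weighting.

**Compare with Alatur et al. (2024).** In the discounted model, Theorem 1 shows that the product $\epsilon^{-3}u^{-2}$ arising from coordinate ascent is necessary. Up to powers of $N$, it exceeds the single-agent lower bound by the factor $H/\epsilon$.

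## Proof of Theorem 1

Step I builds a function with a long hidden path, and Step II embeds it in a stage game. Step III defines the Markov game. Step IV shows that following the path is expensive, and Step V combines these facts.

Set

$$m=\frac N8,\quad K=\Big\lfloor \frac AN\Big\rfloor,\quad T=\Big\lfloor\frac{10^{-11}H}{N^9\epsilon}\Big\rfloor,\quad \zeta=\max\Big\{\frac{12u}{H},\frac{\nu}{2\epsilon}\Big\},$$

$$\theta=\frac1{405m^2T},\quad \eta=\frac{\theta}{128N^2},\quad b_0=\frac1{10^4N^4},$$

$$n_0=\Big\lfloor\frac{HKm^2T^2}{200\zeta^2}\Big\rfloor,\quad n_*=\Big\lfloor\frac{n_0(T-1)}2\Big\rfloor,\quad \tau=2(T+2)e^{-10^{-11}m}.$$

Then $K\ge16$ and $w/(2\epsilon)\le\zeta\le\min\{1/2,12w/\epsilon\}$. For small $c_0$ we have $T\ge3$. Both $T$ and $1/\zeta$ are at most $2H/w$, so a large $C_0$ ensures

$$m\ge10^5,\quad \tau\le\frac{\theta}{16N},\quad T^2K^{-m/2}\le10^{-3},\quad 2n_*TK^{-m/2}\le5\cdot10^{-4}.\tag{2}$$

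### Step I: A hidden path

Let $\mathcal X=[K]^{3m}\times\{0,1\}^m$. A profile $x\in\mathcal X$ consists of three *registers* in $[K]^m$ and a *gate* in $\{0,1\}^m$. Let $z(x)\in[0,3]$ be three times the fraction of ones in the gate.

A *code* $B$ is a sequence of blocks $B_0,\dots,B_T\in[K]^m$. Block $B_t$ belongs to register $t\bmod3$. Let $d_t(x)$ be the fraction of coordinates in which that register differs from $B_t$, and put $d_{-1}=d_{T+1}=0$. We use the following terms.

- The profile $x$ *hits* $B_t$ if $d_t(x)\le1/8$. It is *final* if it hits $B_T$.
- For $t\in[T]$, *stage* $t$ is the pair $(B_{t-1},B_t)$. It is *hit* if both blocks are hit, and *near* if both distances are at most $3/32$.
- The code is *separated* if any two blocks of the same register differ in more than $m/4$ coordinates.
- Two profiles are *close* if each of $z,d_0,\dots,d_T$ differs between them by at most $10^{-4}$.

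A uniform block is within $m/4$ coordinates of a given word with probability at most $2^mK^{-3m/4}\le K^{-m/2}$. By (2), a uniform code is separated with probability at least $1-10^{-3}$.

Put $\sigma_t=\min\{1,(2-32d_t)_+\}$ for $0\le t\le T$. For independent $Y_t\sim\mathrm{Bernoulli}(\sigma_t)$, define

$$U=\Pr[Y_{t-1}=Y_t=1\text{ for some }t\in[T]],\qquad Z=\sigma_0\sigma_1.$$

Both are multilinear and nondecreasing in the $\sigma_t$, and $Z\le U$. Let $\ell^-$ and $\ell^+$ be the smallest and largest stages hit. Define

$$\Phi=4(z-1)_+\,U+2(1-|z-1|)_+\,Z-z,$$

$$\Psi=\begin{cases}-d_0-d_1,&z<1/2,\\ -4\ell^--d_{\ell^--2}-d_{\ell^--1}-d_{\ell^-},&1/2\le z<2,\\ 4\ell^+-d_{\ell^+-1}-d_{\ell^+}-d_{\ell^++1},&z\ge2.\end{cases}$$

In the last two cases, $\Psi=0$ if no stage is hit. The three cases pull toward the start, backward along the path, and forward along the path. Since $|\Psi|\le4T+3$ and $-3\le\Phi\le10$,

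$$F=m(\Psi+4T+3)+30m^2T(\Phi+3)\in[0,404m^2T].$$

A *pointer* is a pair $(k,v)$ of a coordinate and a symbol allowed there. "Write $B_t$" denotes the pointer to the first coordinate where $x$ differs from $B_t$, with the symbol of $B_t$. "Raise" points to the first $0$ of the gate, with symbol $1$. "Lower" points to the first $1$, with symbol $0$.

> **Algorithm 1: The guide $g(x)$ for a non-final profile $x$**
>
> *Start rule.* Write $B_0$ if $d_0>0$. Otherwise write $B_1$ if $d_1>0$. Otherwise raise.
>
> *Gate rule for $W\in\{U,Z\}$.* Lower if $W<1/6$, and raise if $W>2/3$. Otherwise write $B_t$ for the first $t$ maximizing $\sigma_t(1-\sigma_t)\,\partial W/\partial\sigma_t$.
>
> 1. If $z\le1/4$, use the start rule.
> 2. If $1/4<z\le3/4$, use the gate rule for $Z$.
> 3. If $3/4<z\le5/4$, lower if no stage is near. Otherwise let $t$ be the smallest near stage. If $t=1$, use the start rule. If $t\ge2$, write $B_{t-1}$ when $d_{t-1}>0$, and write $B_{t-2}$ when $d_{t-1}=0$.
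> 4. If $z>5/4$ and line 5 does not apply, use the gate rule for $U$.
> 5. If $z=3$ and $U>2/3$, let $t$ be the largest near stage. Write $B_t$ when $d_t>0$, and write $B_{t+1}$ when $d_t=0$.

**Lemma 1.** For every code and every non-final $x$, the pointer $g(x)=(k,v)$ exists and $x_k\ne v$. If the code is separated, then $F(y)\ge F(y')+1$ whenever $y$ and $y'$ are close to $x$, differ exactly in coordinate $k$, and $y_k=v$.

The proof is a case check, given in Appendix A.

### Step II: A stage game that follows the path for all multipliers

Split the agents into two teams of $4m$, each indexed by the coordinates of $\mathcal X$. An agent either *works*, by playing a symbol of its coordinate, or *brakes*, by playing a pointer. This takes at most $K+3mK+2m\le A$ actions. A pointer $(k,v)$ is *obeyed* if agent $k$ of the opposite team works with symbol $v$. The loss of a joint action is

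$$L(a)=\sum_{i\text{ braking}}\Big(\frac1N-\eta\,\mathbb 1\{i\text{'s pointer is obeyed}\}\Big)\in[0,1].$$

It does not depend on the code. Let

$$G(x,p)=\theta\Big(F(x)+\tfrac12\mathbb 1\{x\text{ is not final and }p=g(x)\}\Big)\in[0,1].$$

Define $q(a)=0$ if nobody brakes, and $q(a)=1$ if at least two agents brake. If exactly one agent brakes, with pointer $p$, and the opposite team plays $x$, define $q(a)=1+G(x,p)$. Both $L$ and $q$ extend to mixed actions by expectation.

In Step III, a larger $q$ will mean a smaller cost. An agent who brakes must care about the cost, so it points where the guide points. The agent it points at then gains reward by obeying, even if that agent's own multiplier is zero.

**Lemma 2.** Let the code be separated, let $\mu$ be a product distribution of actions, and let $\kappa_1,\dots,\kappa_N\in[0,7]$. Suppose that somebody brakes with probability at least $1/16$, and that no agent $i$ can increase $\kappa_iq-L$ by more than $\eta b_0$. Then there is a team whose members all work with positive probability and whose profile, conditioned on this event, is final with probability at least $1/2$.

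*Proof.* Let $b_i$ be the probability that $i$ brakes, and put $Q_i=\prod_{j\ne i}(1-b_j)$.

*(a) Agents who brake have positive multipliers.* Suppose $b_i\ge b_0$, and let $i$ replace braking by a fixed symbol. Then $L$ falls by at least $b_i/(2N)$. The value of $q$ can fall only when $i$ was the sole braker, so its mean falls by at most $2b_iQ_i$. Since $\eta b_0\le b_i/(4N)$,

$$\kappa_iQ_i\ge\frac1{8N}.\tag{3}$$

Some agent has $b_i\ge1/(16N)$. Call its team the first team. By (3), each member of the second team works with probability at least $1/(56N)$. Let $\omega$ be the product law of the second team's profile, conditioned on all its members working. Assume for contradiction that $\omega(\text{final})<1/2$.

*(b) The guide is consistent.* Call $x$ *typical* if each of $z,d_0,\dots,d_T$ is within $10^{-5}$ of its mean under $\omega$. By Hoeffding's inequality, atypical profiles have mass at most $\tau$. A typical profile, even after one coordinate is changed, is close to every typical profile.

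Let $\mathcal P$ be the set of pointers $g(x)$ for typical non-final $x$. It contains at most one pointer per coordinate. Indeed, if it contained both $(k,v)$ and $(k,v')$, Lemma 1 would make each of $F(v,x_{-k})$ and $F(v',x_{-k})$ exceed the other at a typical $x$. Hence $|\mathcal P|\le N/2$.

Put $h(p)=\omega\{x\text{ non-final}:g(x)=p\}$. The sum of $h$ over $\mathcal P$ is at least $1/4$, so some $p^*$ has $h(p^*)\ge1/(2N)$. Call $p$ *useful* if $h(p)\ge1/(4N)$. Useful pointers belong to $\mathcal P$, because $\tau<1/(4N)$.

*(c) The first team plays useful pointers.* Let $f_i$ be the probability that member $i$ of the first team plays a pointer that is not useful. If $b_i<b_0$, then $f_i<b_0$. Otherwise, let $i$ move this probability to $p^*$. By (3), $\kappa_iq-L$ rises by at least

$$f_i\Big(\kappa_iQ_i\cdot\frac\theta2\cdot\frac1{4N}-\eta\Big)\ge\eta f_i.$$

So $f_i\le b_0$ in both cases.

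Let $M(p)$ be the expected number of members of the first team who play $p$. The total of $M$ is at least $1/(16N)$. Pointers that are not useful contribute at most $Nb_0\le1/(32N^2)$. Hence some useful $(k,v)$ has $M(k,v)\ge1/(16N^2)$. For $v'\neq v$ the pointer $(k,v')$ is not useful, so $M(k,v')\le1/(32N^2)$.

*(d) Obeying is profitable.* Let agent $k$ of the second team play $v$ whenever it works. Since $\omega(x_k\ne v)\ge h(k,v)\ge1/(4N)$, the loss falls by at least

$$\eta\cdot\frac1{56N}\cdot\frac1{4N}\cdot\frac1{32N^2}>\eta b_0.$$

The value of $q$ changes only when there is a sole braker in the first team. Fix its pointer $p$. By Lemma 1, the deviation raises $G(x,p)$ by at least $\theta/2$ at every typical $x$ with $x_k\ne v$. So the mean of $G(\cdot,p)$ changes by at least

$$\frac\theta2\Big(\frac1{4N}-\tau\Big)-\tau\ge0.$$

Thus $\kappa_kq-L$ rises by more than $\eta b_0$, a contradiction. □

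### Step III: The Markov game

There are $S-1$ *live* states and one absorbing state. The initial state is uniform over the live states. Each live state $s$ has its own code $B^s$, with the corresponding function $q^s$.

At a live state, every agent receives reward $1-L(a)$, and the cost is $1$. The game moves to the absorbing state with probability

$$\frac{1-\gamma}{\gamma}\,(1+\zeta q^s(a))\le\frac12,\tag{4}$$

and otherwise stays at $s$. The absorbing state has reward $1$ and cost $0$. The threshold is $\alpha=H/(2+\zeta/2)$.

The rewards are identical, so this is an MPG. Any policy under which everybody works has reward value $H$.

Write $L_s$ and $q_s$ for the means of $L$ and $q^s$ under $\pi(\cdot|s)$, and $\operatorname{avg}$ for the average over live states. Summing geometric series gives

$$V_c(\pi)=\operatorname{avg}\frac{H}{2+\zeta q_s},\qquad V_r(\pi)=H-\operatorname{avg}\frac{HL_s}{2+\zeta q_s}.\tag{5}$$

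An agent who always brakes forces $q_s\ge1$, and hence $V_c\le\alpha-H\zeta/12$. So Assumption 1 holds with margin $H\zeta/12\ge u$. This safe policy is known and works even against correlated opponents.

Define

$$E_i(\pi)=D_i(\pi)+\frac{12}{\zeta}(V_c(\pi)-\alpha)_+.$$

By (1), $E_i(\pi)\ge0$.

**Lemma 3.** Suppose $\sum_iE_i(\pi)\le100N\epsilon$ and $V_c(\pi)\le\alpha+4\nu$. Then, for at least a $1/32$ fraction of the live states, $\pi(\cdot|s)$ satisfies the braking and deviation conditions of Lemma 2 for some $\kappa_1,\dots,\kappa_N\in[0,7]$.

*Proof.* If $\operatorname{avg}q_s\le1/4$, then (5) and Jensen's inequality give

$$V_c(\pi)-\alpha\ge H\zeta/20>8\epsilon\zeta\ge4\nu.$$

Therefore $\operatorname{avg}q_s>1/4$. Now $q_s$ is at most twice the probability that somebody brakes. So that probability is at least $1/16$ on at least a $1/16$ fraction of the live states.

Take $\lambda_i\in[0,12/\zeta]$ from (1). Let $R_{i,s}\ge0$ be the largest amount by which agent $i$ can decrease $H(L_s+\lambda_i)/(2+\zeta q_s)$. By (5), the left side of (1) equals $\operatorname{avg}R_{i,s}$, so $\operatorname{avg}R_{i,s}\le E_i(\pi)$. By Markov's inequality, $\sum_iR_{i,s}\le3200N\epsilon$ outside a $1/32$ fraction of the live states.

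Fix a state with both properties, and set $\kappa_i=\zeta(L_s+\lambda_i)/(2+\zeta q_s)\in[0,7]$. If a deviation of agent $i$ produces means $L'$ and $q'$, then

$$\kappa_i(q'-q_s)-(L'-L_s)=(2+\zeta q')\left(\frac{L_s+\lambda_i}{2+\zeta q_s}-\frac{L'+\lambda_i}{2+\zeta q'}\right)\le\frac{3R_{i,s}}H.$$

The right side is at most $9600N\epsilon/H$. By the choice of $T$, this is at most $1/(8.1\cdot10^6N^8T)=\eta b_0$. □

### Step IV: Each block is expensive to find

Consider one live state with a uniform random code. A joint action *hits* a block if some team works in full and its profile hits that block. A fixed joint action hits a uniform block with probability at most $p_0=2K^{-m/2}$.

**Lemma 4.** An algorithm that makes at most $n_*$ queries to this state hits $B_T$ with probability at most $0.003$.

*Proof.* *Dependence on later blocks.* Fix $1\le j<T$, and suppose $x$ hits no block after $B_j$. Then $\sigma_t=0$ for $t>j$, and no stage after $j$ is hit or near. The later blocks enter $G(x,p)$ in only two ways:

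- If $z\ge2$ and $\ell^+=j$, then $F$ contains the term $-md_{j+1}$.
- Line 5 of the guide may ask to write $B_{j+1}$.

Whether either case occurs is determined by $x$ and $B_0,\dots,B_j$.

We define two functions on all joint actions, with values in $[0,2]$. The function $q_j^0$ is $q$ computed as though $d_t=1$ for $j<t\le T$, with the pointer bonus omitted when the guide asks to write $B_{j+1}$. The function $q_j$ is obtained from $q_j^0$ by restoring the true $d_{j+1}$ in the first case and the bonus in the second. There is no bonus if nothing remains to be written.

Then $q_j^0$ depends only on $B_0,\dots,B_j$, and $q_j$ only on $B_0,\dots,B_{j+1}$. Moreover, $q_j(a)=q(a)$ if $a$ hits no block after $B_j$.

For fixed $a$, the difference $|q_j(a)-q_j^0(a)|$ is at most $\theta$ times a sum of at most $m+1$ indicators. Each indicator says that a specified coordinate of $B_{j+1}$ equals a specified symbol. By Cauchy–Schwarz,

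$$\mathbb E_{B_{j+1}}\big(q_j(a)-q_j^0(a)\big)^2\le4\theta^2m^2/K.\tag{6}$$

*An ideal experiment.* Start in phase $j=1$. When a submitted query hits $B_{j+1}$, increase $j$ by one, and stop if $j=T$. Answer each query by (4), using $q_j$ for the updated $j$.

Call the experiment *exceptional* if a query submitted in some phase $j$ hits a block after $B_{j+1}$. At the time of submission, those blocks are independent of the history. So this event has probability at most $n_*Tp_0\le5\cdot10^{-4}$. Until it occurs, the real and ideal experiments can be coupled to coincide.

*One phase.* Condition on $B_0,\dots,B_j$ and on the history at the start of phase $j$. The block $B_{j+1}$ is still uniform. Call the phase *short* if it ends within the next $n_0$ submissions. These submissions depend on at most $n_0$ new answers.

Compare generating those answers from $q_j$ with generating them from $q_j^0$. Under $q_j^0$, the queries are independent of $B_{j+1}$, so they hit it with probability at most $n_0p_0$.

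Bernoulli laws satisfy $\mathrm{KL}(a\|b)\le(a-b)^2/(b(1-b))$. By (4), one answer therefore contributes divergence at most $2.5\zeta^2(q_j-q_j^0)^2/H$. Apply the chain rule to the joint law of $B_{j+1}$ and the transcript, with expectations under $q_j^0$. By (6), the total divergence is at most

$$n_0\cdot\frac{10\zeta^2\theta^2m^2}{HK}\le\frac1{20\cdot405^2}.$$

By Pinsker's inequality, the phase is short with probability at most $n_0p_0+4\cdot10^{-4}\le10^{-3}$.

*All phases.* Finishing within $n_*$ queries requires at least half of the $T-1$ phases to be short. By Markov's inequality, this has probability at most $0.002$. Adding the exceptional event proves the lemma. □

### Step V: Combining the states

Draw the codes $B^s$ independently and uniformly, and run an $(\epsilon,\nu)$-accurate learner. Note that $12\nu/\zeta\le24\epsilon$. The hypotheses of Lemma 3 then hold with probability at least $1/2$. For the first accuracy condition, this is immediate. For the second, apply Markov's inequality to the nonnegative variables $\sum_iE_i(\pi)$ and $(V_c(\pi)-\alpha)_+$, whose means are at most $25N\epsilon$ and $\nu$.

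Each code fails to be separated with probability at most $10^{-3}$. So the expected fraction of live states at which the conclusion of Lemma 2 holds is at least $1/64-10^{-3}$.

Append one query at each live state $s$. In it, each agent draws a symbol from its output policy conditioned on working, or plays any symbol if it never works. Averaged over $s$, this query hits $B_T^s$ with probability at least

$$\tfrac12\left(\tfrac1{64}-10^{-3}\right)>0.007.$$

Let $n_s$ be the number of the learner's own queries to $s$. The other states can be simulated independently of $B^s$. Lemma 4 therefore bounds the probability of this hit by $0.003+\Pr[n_s\ge n_*]$. It follows that

$$\mathbb E\sum_sn_s\ge0.004\,(S-1)\,n_*.$$

Finally, up to absolute constants,

$$n_*\gtrsim\frac{HKN^2T^3}{\zeta^2}\gtrsim H\cdot\frac AN\cdot N^2\cdot\frac{H^3}{N^{27}\epsilon^3}\cdot\frac{\epsilon^2}{w^2}=\frac{AH^4}{N^{26}\epsilon w^2}.$$

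This proves Theorem 1. □

## Conclusion

In the common range of Theorems 1 and 2, we determined the sample complexity of MPGs with a shared constraint jointly in the value gap, violation, Slater margin, horizon, and numbers of states and actions. The bounds match up to logarithms and powers of $N$. The cost of measuring the constraint precisely must be paid about $H/\epsilon$ times, even when the unconstrained game needs no learning. The sharp dependence on $N$ remains open, and our lower bound does not cover a fixed number of agents as $w\to0$.

## Appendix A: Proof of Lemma 1

**The guide exists.** It raises only when $z<3$ and lowers only when $z>0$. If $W\in[1/6,2/3]$, the Efron–Stein inequality for the monotone event defining $W$ gives

$$\frac5{36}\le W(1-W)\le\sum_t\sigma_t(1-\sigma_t)\frac{\partial W}{\partial\sigma_t}.\tag{7}$$

So the block chosen by the gate rule has $0<\sigma_t<1$, and hence $d_t>0$.

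In line 3, if $t\ge2$ and $d_{t-1}=0$, minimality of $t$ gives $d_{t-2}>3/32$. In line 5, $U>0$ implies that some stage is near, and $t<T$ because $x$ is not final. If $d_t=0$, maximality gives $d_{t+1}>3/32$. Thus every prescribed pointer exists and changes $x$.

**Consequences of separation.** Now let the code be separated. We use three facts.

(i) A profile hits at most one block per register. So if $y$ and $y'$ hit $B_t$ and differ only in its register, then $\sigma_t$ is the only $\sigma$ that can differ between them.

(ii) Two stages hit by the same profile are equal or consecutive. They share a register, and by (i) they share a block.

(iii) If $y$ is close to $x$, then $U$, $Z$ and their first partial derivatives differ between $x$ and $y$ by less than $0.01$. Indeed, any block with positive $\sigma_t$ at $x$ or $y$ is hit by $x$, so there are at most three. Each $\sigma_t$ changes by at most $0.0032$, and the functions are multilinear with values in $[0,1]$.

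By the definition of $F$, it suffices to prove one of

$$\Phi(y)-\Phi(y')\ge\frac1{2m},\tag{8}$$

$$\Phi(y)\ge\Phi(y')\quad\text{and}\quad\Psi(y)-\Psi(y')\ge\frac1m.\tag{9}$$

For (8), this is because $15mT-m(8T+6)\ge1$.

**Raising and lowering.** The slope of $\Phi$ in $z$ is $2Z-1$ on $(0,1)$, is $4U-2Z-1$ on $(1,2)$, and is $4U-1$ on $(2,3)$.

- If the start rule raises, then $Z=U=1$ at $y$ and $y'$, and the slope is at least $1$.
- If line 3 lowers, then $Z=U=0$ at $y$ and $y'$, and the slope is $-1$.
- Under the gate rule, the slope lies in $[2W-1,4W-1]$. By (iii), it exceeds $1/4$ when the rule raises and is below $-1/4$ when it lowers.

The gate level moves by $3/m$, so (8) holds in each case.

**Writing under the gate rule.** At most three terms of (7) are nonzero. So at $x$, the chosen block has $\sigma_t(1-\sigma_t)\ge5/108$ and $\partial W/\partial\sigma_t\ge5/27$. At $y$ and $y'$ we then have $0<\sigma_t<1$ and $\partial W/\partial\sigma_t\ge1/6$.

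By (i), the move raises $\sigma_t$ by $32/m$ and changes no other $\sigma$. The coefficient of $W$ in $\Phi$ is at least $0.49$, and the other terms do not decrease. This gives (8).

**Writing under the start rule.** In line 1, both $y$ and $y'$ have $\Phi=2zZ-z$ and $\Psi=-d_0-d_1$, so (9) holds. In line 3, both hit stage $1$, so $\Psi=-4-d_0-d_1$. By (i), no $\sigma$ decreases. Again (9) holds.

**Writing forward (line 5).** Both $y$ and $y'$ have $z>2$ and hit stage $t$. By (ii), their values of $\ell^+$ lie in $\{t,t+1\}$. The move lowers one of $d_t,d_{t+1}$ by $1/m$ and leaves the other unchanged, so $\ell^+(y)\ge\ell^+(y')$.

If the two values are equal, $\Psi$ rises by exactly $1/m$, since its three distances belong to different registers and include the one lowered. Otherwise $\Psi$ rises by at least $4-3=1$.

Here $\Phi=4(z-1)U-z$, so it remains to show that $U$ does not fall. If the move writes $B_t$, this follows from (i). If it writes $B_{t+1}$, then $d_t(x)=0$, so $\sigma_t=1$ at $y$ and $y'$. Every stage uses the register of $B_{t-1}$ or that of $B_t$. By (i), only stages $t-1$, $t$ and $t+1$ can contribute to $U$. Hence

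$$U=1-(1-\sigma_{t-1})(1-\sigma_{t+1}),$$

which does not fall. This gives (9).

**Writing backward (line 3 with $t\ge2$).** Both $y$ and $y'$ have $1/2<z<2$. Reversing the order of the blocks preserves $U$. It turns this rule into line 5, and it turns the middle case of $\Psi$ into the last case, up to an additive constant. So the preceding argument shows that $\Psi$ rises by at least $1/m$ and $U$ does not fall.

If $t=2$, the move writes $B_1$ or $B_0$, so $Z$ does not fall. If $t\ge3$, then $Z=0$ at both profiles by (ii). This gives (9). □

## Appendix B: Proof of Theorem 2

We use the coordinate ascent of Song, Mei, and Bai (2022) and Alatur et al. (2024). Its inner step must return a stationary policy, so that the other agents still face MDPs. The solver of Vaswani, Yang, and Szepesvári (2022) returns a mixture of policies, so we first prove a stationary version of their relaxed guarantee.

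We use Theorem 1 of Agarwal, Kakade, and Yang (2020). Consider an MDP with rewards in $[0,1]$ and $\gamma\ge1/2$, and let $e\in(0,\sqrt H]$. Form the empirical MDP from $\mathcal O(H^3e^{-2}\log(SAH/\delta))$ samples per state-action pair. With probability at least $1-\delta$, any deterministic policy whose empirical $Q$-function is within $e'$ of the empirical optimum is $(e+9He')$-optimal in the true MDP.

**Lemma 5.** Consider an MDP with known $r,c\in[0,1]$ in which some policy has $V_c\le\beta$. Let $e\in(0,1]$. With probability at least $1-\delta$, $\widetilde{\mathcal O}(SAH^3/e^2)$ samples suffice to find a stationary $\pi$ with

$$V_c(\pi)\le\beta+6e,\qquad V_r(\pi)\ge\max\{V_r(\pi'):V_c(\pi')\le\beta\}-e.$$

*Proof.* Let $\Lambda=H/e$. Apply the cited theorem with accuracy $e/2$ to the rewards $(r+\lambda(1-c))/(1+\lambda)$, using one empirical kernel. Take a union bound over a grid in $[0,\Lambda]$ of spacing $e/(100H^2)$. These rewards are $1$-Lipschitz in $\lambda$. So for every $\lambda\in[0,\Lambda]$, each deterministic policy that is empirically optimal at all states for $r-\lambda c$ is $(1+\lambda)e$-optimal in the true MDP. Such a policy $\pi$ satisfies

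$$V_r(\pi')-V_r(\pi)\le e+\lambda\big(V_c(\pi')-V_c(\pi)+e\big)\quad\text{for all }\pi'.\tag{10}$$

Each deterministic policy is empirically optimal on a closed, possibly empty, interval of $\lambda$, and these intervals cover $[0,\Lambda]$. Two policies optimal at the same $\lambda$ can be joined through optimal policies by changing one state at a time. We thus obtain policies $\pi^0,\dots,\pi^J$, with $J\le SA^S$, such that:

- $\pi^0$ is empirically optimal at $\lambda=0$, and $\pi^J$ at $\lambda=\Lambda$;
- consecutive policies differ in one state and are empirically optimal at a common $\lambda$.

Interpolate between consecutive policies by randomizing at the state where they differ. The resulting true occupancy measures form the segment between those of the two endpoints. Indeed, each point of that segment is realized by such a randomization, with a weight that runs continuously from $0$ to $1$, unless the state is never reached.

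We obtain a path of stationary policies, indexed by $[0,J]$, each of which satisfies (10) for some $\lambda\ge0$. The cost $V_c$ is $H^2$-Lipschitz along this path. Taking $\lambda=\Lambda$ in (10) gives $V_c(\pi^J)\le\beta+3e$.

Fresh truncated rollouts estimate the cost of any one policy within $e$, using $\widetilde{\mathcal O}(H^3/e^2)$ samples. If the estimate for $\pi^0$ is at most $\beta+4e$, return $\pi^0$, which satisfies (10) with $\lambda=0$.

Otherwise, bisect the path. Keep an estimate above $\beta+4e$ at the left end and an estimate at most $\beta+4e$ at the right end. After $\mathcal O(\log(JH^2/e))=\widetilde{\mathcal O}(S)$ steps, the true costs at the two ends differ by at most $e$. Return the left end. Its cost lies in $[\beta+3e,\beta+6e]$, so (10) gives the reward guarantee. □

**The outer loop.** With $\pi_{-i}$ fixed, agent $i$ faces an MDP with known rewards and costs. One sample from it costs one sample from the game. Define agent $i$'s *response* by Lemma 5, with

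$$\beta=\alpha-\frac{\epsilon u}{8H},\qquad e=\frac w{48}.$$

Assumption 1 makes the threshold $\beta$ attainable. The response has cost at most $\beta+w/8\le\alpha+\nu$.

Mix the occupancy measure of a best permissible response with that of the Slater policy, giving the latter weight $\epsilon/(8H)$. This mixture meets the threshold $\beta$ and loses at most $\epsilon/8$ in reward. Since $e\le\epsilon/48$, the response has reward at least the best permissible value minus $\epsilon/4$.

Start from any policy and replace agent 1's policy by its response. In each round, compute all $N$ responses and estimate their gains within $\epsilon/8$ by rollouts. If some estimate exceeds $\epsilon/2$, adopt that one response. Otherwise stop.

The current policy always has cost at most $\alpha+\nu$. At termination, $D_i\le5\epsilon/8+\epsilon/4<\epsilon$ for every $i$.

Each adoption raises $\phi$ by at least $3\epsilon/8$. The range of $\phi$ is at most $NH$, since any two policies are joined by $N$ unilateral changes. There are therefore $\mathcal O(NH/\epsilon)$ rounds, each using $\widetilde{\mathcal O}(NSAH^3/w^2)$ samples. Capping the number of rounds at this bound and taking a union bound over all estimates completes the proof. □
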